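\documentclass[12pt]{article}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\tL{\widetilde\Lambda}

\title{On the asymptotic discreteness of maximum entropy densities for indeterminate moment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every indeterminate Hamburger or Stieltjes moment problem we prove that the density of maximal entropy behaves at infinity, outside a set of density zero, like one of the discrete N-extremal solutions. In the Stieltjes case this is the Friedrichs or the Krein solution. For log-normal moments the tail of the maximizer is a sequence of narrow Gaussian peaks, asymptotic to a geometric progression. The Krein solution is selected when $\sigma^2\le\log 2$ and the Friedrichs solution when $\sigma^2\ge 4$.
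\end{abstract}

\section{Introduction and main results}
Let $I$ be either $[0,\infty)$ (the Stieltjes case) or $\R$ (the Hamburger case). The entropy of a probability density $f$ on $I$ is
$$
H[f]=-\int_I f(x)\log f(x)\,dx.
$$
Given numbers $m_0=1,m_1,m_2,\ldots$, a solution is a positive measure $\mu$ on $I$ with
$$
\int_I x^k\,d\mu(x)=m_k,\quad k=0,1,\ldots.
$$
We assume throughout that the problem is indeterminate, i.e., that it has more than one solution on $I$.

Among the solutions with a density there is a unique one of largest entropy, denoted $f_{hmax}$, see \cite{NT2}, \cite{NTM}. Berg \cite{B} proved that its entropy is finite in the Hamburger case, and he asked for the Pick function which represents it in the Nevanlinna parametrization, see \cite[Remark 1.3]{B}. For the log-normal moments it was asserted in \cite{NT3} that $f_{hmax}$ is the log-normal density. Berg and Pedersen \cite{BP} refuted this by a perturbation which raises the entropy by about $2.8\cdot10^{-16}$. Their argument leaves open what $f_{hmax}$ looks like.

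Our purpose is to describe $f_{hmax}$ at infinity. One might expect it to be the most evenly spread solution. We shall see that it imitates a discrete one.

Let $\rho(x)$ be the largest mass a solution can have at $x$. By the Chebyshev--Markov--Stieltjes inequalities the distribution functions of any two solutions differ by $O(\rho(x))$ at $x$, so $\rho$ gives the scale on which solutions are to be compared. We say that an asymptotic relation holds \emph{for most $x$}, if it holds as $|x|\to\infty$ in $I\setminus X$, where $X\cap[-R,R]$ has Lebesgue measure $o(R)$.

In the Stieltjes case there are two distinguished discrete solutions, the Friedrichs solution $\mu_F$ and the Krein solution $\mu_K$, cf.\ \cite{B2}, \cite{P}. Let $\Phi$ and $\Psi$ be the products $\prod(1-z/a)$ over the non-zero mass points $a$ of $\mu_F$ and $\mu_K$ respectively, and put
$$
E_F(z)=\Phi(z)^2,\quad E_K(z)=z\Psi(z)^2.
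$$

\begin{thm}\label{thm:S}
For an indeterminate Stieltjes problem we have $f_{hmax}=\exp(-\Lambda)$ with $\Lambda$ entire, and exactly one of the pairs $(\mu,E)=(\mu_F,E_F)$, $(\mu_K,E_K)$ satisfies $\int_0^\infty Ef_{hmax}\,dx<\infty$. For this pair
\begin{equation}\label{eq:dist}
\int_x^\infty f_{hmax}(y)\,dy=\mu((x,\infty))+o(\rho(x))\quad\text{for most }x.
\end{equation}
Furthermore, there are $c>0$ and an integer $N\ge1$ such that
\begin{equation}\label{eq:asy}
\Lambda(z)\sim c\,z^{-N}E(z),
\end{equation}
both as $z\to\infty$ in any sector $0<\varepsilon\le\arg z\le2\pi-\varepsilon$ and for most $z=x>0$.
\end{thm}

We say that the problem is of \emph{type} $\mathrm F_N$ or $\mathrm K_N$ accordingly.

In the Hamburger case let $A,B,C,D$ be the Nevanlinna functions, normalized as in \cite{Ak}, \cite{B}. Then $AD-BC=1$, and the solutions $\nu_\varphi$ are given by
\begin{equation}\label{eq:nev}
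\int\frac{d\nu_\varphi(x)}{x-z}=-\frac{A(z)\varphi(z)-C(z)}{B(z)\varphi(z)-D(z)},
\end{equation}
where $\varphi$ is a Pick function or $\infty$. The constants $t\in\R\cup\{\infty\}$ give the N-extremal solutions $\nu_t$. The support of $\nu_t$ is the zero set of $S_t=tB-D$, where $S_\infty=B$.

\begin{thm}\label{thm:H}
For an indeterminate Hamburger problem we have $f_{hmax}=\exp(-\Lambda)$ with $\Lambda$ entire, and $\kappa=\int S_t^2f_{hmax}\,dx$ is finite for exactly one $t\in\R\cup\{\infty\}$. Relation \eqref{eq:dist} holds with $\mu=\nu_t$. There are $c>0$ and an integer $N\ge1$ such that
$$
\Lambda(z)\sim c\,z^{-2N}S_t(z)^2,
$$
both as $z\to\infty$ with $|\operatorname{Im}z|\ge\varepsilon|z|$, for any $\varepsilon>0$, and for most real $z$. In the same sectors the Pick function of $f_{hmax}$ satisfies
$$
\varphi(z)-t\sim-\kappa/z\quad\text{if }t\in\R,\qquad \varphi(z)\sim z/\kappa\quad\text{if }t=\infty.
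$$
\end{thm}

\begin{cor}\label{cor}
For every indeterminate Stieltjes or Hamburger problem
$$
\log\log\frac1{f_{hmax}(x)}=\log\frac1{\rho(x)}+O(\log|x|)\quad\text{for most }x.
$$
In particular, for each $k$ we have $f_{hmax}(x)\le\exp(-|x|^k)$ for most $x$.
\end{cor}

Consequently $f_{hmax}$ never has a finite logarithmic integral in the sense of Krein. No density whose indeterminacy follows from Krein's condition maximizes the entropy for its own moments.

We next consider the log-normal density with parameter $s=\sigma^2>0$,
$$
g(x)=\frac1{\sqrt{2\pi s}}\,x^{-1}\exp\Big(-\frac{\log^2x}{2s}\Big),\qquad m_k=\exp(sk^2/2),
$$
on $I=[0,\infty)$. Here we can also describe what happens on the exceptional set. For $n\in\Z$ put $\ell_n=2n+1/2$ if $\mu=\mu_F$ and $\ell_n=2n+3/2$ if $\mu=\mu_K$, and let
$$
\xi_n=e^{s\ell_n},\quad I_n=[\xi_n-\xi_n^{9/10},\xi_n+\xi_n^{9/10}],\quad
a_n=\frac{e^{-s\ell_n^2/2}}{Z},\quad Z=\sum_{j\in\Z}e^{-s\ell_j^2/2}.
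$$

\begin{thm}\label{thm:comb}
For every $s>0$ the log-normal Stieltjes problem is of type $\mathrm F_1$, $\mathrm K_1$ or $\mathrm K_2$. There are a constant $b>0$ and points $\zeta_n=\xi_n(1+O(n\xi_n^{-1/4}))$ such that, with $\delta_n=b\,\xi_n^{3/4+N/2}e^{-s\ell_n^2/4}$,
\begin{equation}\label{eq:comb}
f_{hmax}(x)=\frac{(1+o(1))\,a_n}{\sqrt{2\pi}\,\delta_n}
\exp\Big(-(1+o(1))\frac{(x-\zeta_n)^2}{2\delta_n^2}\Big)
\end{equation}
uniformly for $x\in I_n$ as $n\to\infty$. For all large $x$ outside the intervals $I_n$ we have $f_{hmax}(x)\le e^{-x}$.
\end{thm}

Thus $f_{hmax}$ has infinitely many modes, and the peak near $\xi_n$ has both height and width $g(\xi_n)^{1/2+o(1)}$.

All three types occur, and the type is tied to the truncated problems. Let $\cN$ be the set of $n\ge1$ for which some density $\exp(-p)$ on $[0,\infty)$, with $p$ a polynomial of degree at most $n$, has the moments $m_0,\ldots,m_n$. These are the densities used in the maximum entropy method. It is known that they need not exist, see \cite{DW} for $n=2$ and \cite{J}, \cite{NT1} in general.

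\begin{thm}\label{thm:phase}
For the log-normal Stieltjes problem the following holds.
\begin{enumerate}
\item[(i)] If the type is $\mathrm K_1$, then $\cN=\{1,3,\ldots,2r-1\}\cup\{2r,2r+2,\ldots\}$ for some $r\ge1$. Otherwise $\cN=\{1,3,5,\ldots\}$.
\item[(ii)] The type is $\mathrm K_1$ for $s$ in an open set containing $(0,\log2]$, and $\mathrm F_1$ for $s$ in an open set containing $[4,\infty)$. It is $\mathrm K_2$ for $s$ in a non-empty compact subset of $(\log2,4)$.
\end{enumerate}
\end{thm}

These results do not give closed formulas for $\Lambda$, $\varphi$ or the constants $b,c$, so Berg's question is answered only asymptotically. We do not know whether the last set in (ii) is a single point, nor which of the three types occurs for $s=1$.

The proofs use several known ideas. The dual functional in Lemma~\ref{lem:form} is the usual one from \cite{MP}, \cite{J}, and the optimality argument there is the Pythagorean identity of Csisz\'ar \cite{Cs}. The description of the space $\mathcal T$ in Lemma~\ref{lem:key} is modelled on de Branges' theory \cite{dB}, and \eqref{eq:markov} is an analogue of Markov's remainder formula for Gauss quadrature. The main new step is that $\mathcal T\ne\{0\}$ for the maximizer.

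\section{Proofs}
We treat the two cases together by working on $\R$. In the Stieltjes case we pass to the indeterminate Hamburger problem with moments $m_0,0,m_1,0,\ldots$, and we write $\widetilde p(x)=p(x^2)$, $\omega(x)=|x|$. In the Hamburger case $\widetilde p=p$ and $\omega=1$. A solution $f\,dx$ on $I$ then gives a solution $\omega\widetilde f\,dx$ on $\R$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to positive constant factors.

We recall some facts about the problem on $\R$, cf.\ \cite{Ak}, \cite{Sch}. Let $P_n$ be the orthonormal polynomials and $Q_n$ those of the second kind. Then
\begin{equation}\label{eq:BD}
B(z)=-1+z\sum_{n\ge0} Q_n(0)P_n(z),\quad D(z)=z\sum_{n\ge0} P_n(0)P_n(z),
\end{equation}
with coefficients in $\ell^2$. By a theorem of M.~Riesz
\begin{equation}\label{eq:riesz}
\cK(z):=\sum_{n\ge0}|P_n(z)|^2\le c_\varepsilon e^{\varepsilon|z|}\quad\text{for every }\varepsilon>0,
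\end{equation}
and $1/\cK(x)$ is the largest mass of a solution at $x\in\R$. Each $S_t$ has minimal exponential type and only real and simple zeros.

The entire functions $U=\sum u_nP_n$ with $(u_n)\in\ell^2$ form a Hilbert space $\cP$, in which $|U(z)|^2\le\cK(z)\|U\|^2$. For every solution $\nu$ it is isometrically the closure of the polynomials in $L^2(\nu)$. It is invariant under $U^*(z)=\overline{U(\bar z)}$, and
$$
R_wU(z)=\frac{U(z)-U(w)}{z-w}
$$
is a bounded operator on $\cP$ for each $w\in\C$. Indeed, for polynomials $U$ we have $|R_wU|\le|U|+|U(w)|$ outside the disc $|z-w|<1$, and $|R_wU|\lesssim\|U\|$ inside it by the maximum principle. Since $R_w(zU)=U+wR_wU$, we see from \eqref{eq:BD} that $R_wS_t\in\cP$.

In the Stieltjes case $B$ is even, $D$ is odd, and $-B=\lim P_{2n}/P_{2n}(0)$. The measures $\nu_\infty,\nu_0$ are symmetric with images $\mu_F,\mu_K$ under $x\mapsto x^2$, cf.\ \cite{Ch}, \cite[Section 3]{B2}. We have
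\begin{equation}\label{eq:sym}
B(z)=-\Phi(z^2),\quad D(z)=D'(0)z\Psi(z^2),\quad \frac1{\cK(x)}\le\rho(x^2)\le\frac2{\cK(x)}.
\end{equation}

Let $L$ be the linear functional with $L(x^k)=m_k$. For $n\ge1$, even in the Hamburger case, consider
$$
\Gamma(p)=L(p)+\int_Ie^{-p(x)}\,dx
$$
on the real polynomials of degree at most $n$. It is lower semicontinuous, and strictly convex where it is finite. It tends to infinity along each ray $x^n+\tau p$, $\tau\to\infty$, $p\ne0$. In fact, if $p\ge0$ on $I$ then $L(p)>0$, and otherwise the integral grows exponentially. Hence $\Gamma$ has a unique minimizer $\Lambda_n$. The function $f_n=\exp(-\Lambda_n)$ is characterized by
\begin{equation}\label{eq:kkt}
\begin{gathered}
\int_Ix^kf_n\,dx=m_k\quad(k<n),\qquad \int_Ix^nf_n\,dx\le m_n,\\
\text{with equality if }\deg\Lambda_n=n.
\end{gathered}
\end{equation}
For necessity take one-sided derivatives in the directions $\varepsilon x^n\pm x^k$ and $x^n$, and a two-sided derivative in the direction $x^n$ if $\deg\Lambda_n=n$. Sufficiency follows from
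$$
\Gamma(p)-\Gamma(\Lambda_n)\ge L(p-\Lambda_n)-\int_I(p-\Lambda_n)f_n\,dx,
$$
because $\Gamma(p)<\infty$ forces the coefficient of $x^n$ in $p$ to be non-negative.

\begin{lemma}\label{lem:form}
There is a solution $\exp(-\Lambda)$, where $\Lambda$ is entire and
\begin{equation}\label{eq:form}
\tL(z)=G(z)G^*(z)-M(1+z^2),\quad G\in\cP,\ M\ge1.
\end{equation}
Any solution of this form is the unique maximizer of the entropy, and $\Lambda_n\to\Lambda$ locally uniformly in $\C$.
\end{lemma}

{\bf Proof:}
Let $n\ge2$, and let $M_n$ be the smallest number $\ge1$ such that $\tL_n+M_n(1+x^2)\ge0$ on $\R$. This polynomial equals $G_nG_n^*$ for a polynomial $G_n$. Since $L(\Lambda_n)\le\Gamma(x^2)$, we have $\|G_n\|^2\lesssim M_n$. By \eqref{eq:riesz} and Cauchy's estimate, $|\tL_n'(x)|\lesssim M_ne^{|x|}$ uniformly in $n$.

If $M_n>1$, then $\tL_n(x_0)=-M_n(1+x_0^2)$ for some $x_0\in\R$. Thus $\tL_n\le1-M_n(1+x_0^2)$ on an interval of length $l\le1$ with $l\asymp M_n^{-1}e^{-|x_0|}$. The integral of $\omega$ over this interval is at least $l^2/4$, so
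$$
1=\int_\R\omega e^{-\tL_n}\,dx\gtrsim M_n^{-2}\exp\big(M_n(1+x_0^2)-2|x_0|\big)\ge M_n^{-2}e^{M_n-1}.
$$
Therefore $M_n$ and $\|G_n\|$ are bounded. Every subsequence has a further subsequence along which $M_n\to M$ and $G_n\to G$ weakly in $\cP$, hence locally uniformly. Along it $\Lambda_n\to\Lambda$ locally uniformly, with $\Lambda$ as in \eqref{eq:form}. By \eqref{eq:kkt} the tails of $x^kf_n$ are uniformly small for large $n$, so $\exp(-\Lambda)$ is a solution.

Let $f=\exp(-\Lambda)$ be any solution of the form \eqref{eq:form}, and let $h$ be any density solving the problem. Then $\int\Lambda h\,dx=\|G\|^2-M\|x+i\|^2$ converges absolutely and is independent of $h$. Hence
$$
H[h]=H[f]-\int_Ih\log(h/f)\,dx<H[f]
$$
unless $h=f$ a.e. This also shows that the limit is the same for all subsequences. $\square$

\medskip
From now on $f=f_{hmax}$ and $d\nu=\omega e^{-\tL}dx$, and norms are taken in $L^2(\nu)$.

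\begin{lemma}\label{lem:key}
There is exactly one $t\in\R\cup\{\infty\}$ with $S_t\in L^2(\nu)$. The function $S=S_t$ is orthogonal to $\cP$, and
\begin{equation}\label{eq:key}
z^NG(z)=\gamma S(z)+V(z)
\end{equation}
for some $N\ge1$, $\gamma\ne0$ and $V\in\cP$. In the Stieltjes case $t\in\{0,\infty\}$.
\end{lemma}

{\bf Proof:}
On the set where $|G(x)|^2>4M(1+x^2)$ we have
$$
|G|^2e^{-\tL}\le\exp\big(M(1+x^2)-|G|^2/2\big)\le e^{-x^2}.
$$
Using $|p(x)|^2\le\cK(x)\|p\|^2$ on this set, we get for all polynomials $p$
\begin{equation}\label{eq:mult}
\|pG\|\lesssim\|(x+i)p\|.
\end{equation}

Suppose that $z^nG\in\cP$ for all $n$, and put $U=R_{-i}G$. The identity
$$
pU=G\,R_{-i}p-G(-i)R_{-i}p+p(-i)U
$$
and \eqref{eq:mult} show that $pU\in\cP$ and $\|pU\|\le c_0\|p\|$ for a constant $c_0$. Multiplication by $U$ is therefore bounded on $\cP$, and $|U(z)|^n\le c_0^n\cK(z)^{1/2}$ for all $n$ and $z$. By Liouville's theorem $U$ is constant. Then $\tL$ is a quadratic polynomial and $\nu$ is determinate, which is a contradiction.

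Let $N\ge1$ be the smallest integer with $z^NG\notin\cP$. By \eqref{eq:mult} this function belongs to $L^2(\nu)$. If $V$ is its orthogonal projection on $\cP$, then $z^NG-V$ is a non-zero element of
$$
\mathcal T=\{T\text{ entire}:\ T\in L^2(\nu),\ T\perp\cP,\ R_0T\in\cP\}.
$$
For $T\in\mathcal T$ write $R_0T=\sum u_nP_n$, so that $u_0=u_0(T)=\int R_0T\,d\nu$. We have
$$
\langle R_0T,xP_n\rangle=\langle T-T(0),P_n\rangle=-T(0)\delta_{n,0}.
$$
This means that the Jacobi matrix maps $(u_n)$ to $(-T(0),0,0,\ldots)$. It maps $(P_n(0))$ to $0$ and $(Q_n(0))$ to $(1,0,0,\ldots)$, so $u_n=u_0P_n(0)-T(0)Q_n(0)$. By \eqref{eq:BD}
$$
T=u_0(T)D-T(0)B.
$$
For $T_1,T_2\in\mathcal T$ we find
$$
\int x\,R_0T_1\,R_0T_2\,d\nu=\int(T_1-T_1(0))R_0T_2\,d\nu=-T_1(0)u_0(T_2).
$$
The left-hand side is symmetric in $T_1,T_2$, so they are proportional. Thus $\mathcal T$ is one-dimensional. Being invariant under $T\mapsto T^*$, it is spanned by some $S_t$, and \eqref{eq:key} follows.

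Suppose that $S_{t'}\in L^2(\nu)$ with $t'\ne t$. Subtracting its projection on $\cP$ we get a real element of $\mathcal T$, so $S_{t'}-aS_t\in\cP$ for some $a\in\R$. This is a non-zero multiple of some $S_{t''}$, and it has norm zero in $L^2(\nu_{t''})$, which is impossible for an element of $\cP$. Finally, in the Stieltjes case $\nu$ is symmetric and $S_t(-z)=-S_{-t}(z)$ for $t\in\R$, so uniqueness gives $t\in\{0,\infty\}$. $\square$

\medskip
We shall use the weak type inequality for the maximal Poisson and conjugate Poisson integrals, cf.\ \cite[Chapters I, III]{Ga}. For a finite complex measure $\tau$ on $\R$ and $\eta>0$ it states that
\begin{equation}\label{eq:weak}
|\{x:\tau^\sharp(x)>\eta\}|\lesssim\frac{\|\tau\|}{\eta},\quad\text{where }
\tau^\sharp(x)=\sup_{y>0}\Big|\int\frac{d\tau(u)}{u-x-iy}\Big|.
\end{equation}
Let $x_n$ be the zeros of $S$ and let $d(x)=\min_n|x-x_n|$.

\begin{lemma}\label{lem:most}
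For $U\in\cP$ we have $U(z)/S(z)\to0$, both as $z\to\infty$ with $|\operatorname{Im}z|\ge\varepsilon|z|$ and for most real $z$. Moreover, $d(x)\cK(x)=o(|x|S(x)^2)$ for most $x\in\R$.
\end{lemma}

{\bf Proof:}
The functions $S(z)/(z-x_n)$ belong to $\cP$. Computing in $L^2(\nu_t)$ we see that they form an orthogonal basis. If their norms are $1/\beta_n$, then
$$
\frac{U(z)}{S(z)}=\sum_n\frac{c_n\beta_n}{z-x_n},\quad(c_n)\in\ell^2,\qquad
\frac{\cK(z)}{|S(z)|^2}=\sum_n\frac{\beta_n^2}{|z-x_n|^2}.
$$
In particular $\sum\beta_n^2/(1+x_n^2)<\infty$, and $\cK/|S|^2\to0$ in the sectors by dominated convergence. This proves the first assertion in the sectors. We also get
$$
\sum_{|x_n|\le2R}\beta_n^2=o(R^2),\qquad\sum_{|x_n|>2R}\beta_n^2/x_n^2=o(1).
$$

Let $R/2\le|x|\le R$. The terms with $|x_n|>2R$ contribute $o(1)$ to $U/S$ and $o(R)$ to $d\cK/S^2$. The other terms contribute at most $\tau_1^\sharp(x)$ and $2\tau_2^\sharp(x)$ respectively, where $\tau_1$ and $\tau_2$ have the masses $c_n\beta_n$ and $\beta_n^2$ at the points $x_n\in[-2R,2R]$. For the second bound take $y=d(x)$ and the imaginary part in \eqref{eq:weak}. Now $\|\tau_1\|=o(R)$ and $\|\tau_2\|=o(R^2)$. By \eqref{eq:weak} we have $\tau_1^\sharp\le\eta_R$ and $\tau_2^\sharp\le\eta_RR$ outside a set of measure $o(R)$, if $\eta_R\to0$ slowly enough. Letting $R$ run through the powers of 2 finishes the proof. $\square$

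\medskip
{\bf Proof of Theorems~\ref{thm:S} and \ref{thm:H}:}
By \eqref{eq:form} and \eqref{eq:key}
\begin{equation}\label{eq:square}
z^{2N}\tL(z)=(\gamma S+V)(\bar\gamma S+V^*)-Mz^{2N}(1+z^2).
\end{equation}
Lemma~\ref{lem:most} applies to $V$, $V^*$ and all polynomials. It gives $\tL(z)\sim|\gamma|^2z^{-2N}S(z)^2$ in the sectors and for most real $z$.

For $z\notin\R$ the function $R_zS\in\cP$ has the same integral with respect to $\nu$ and $\nu_t$, and $\int S\,R_zS\,d\nu=0$. Since $S$ vanishes on the support of $\nu_t$, these two facts read
$$
S(z)\int\frac{d(\nu-\nu_t)(u)}{u-z}=\int\frac{S(u)\,d\nu(u)}{u-z},\qquad
S(z)\int\frac{S(u)\,d\nu(u)}{u-z}=v(z),
$$
where $v(z)=\int(u-z)^{-1}d\tau(u)$ and $\tau=S^2\nu$ is a finite measure, of mass $\kappa$ say. Thus
\begin{equation}\label{eq:markov}
\int\frac{d(\nu-\nu_t)(u)}{u-z}=\frac{v(z)}{S(z)^2}.
\end{equation}
Let $S(x)\ne0$. Hadamard's factorization gives $|S(x+iy)|^2\ge S(x)^2(1+y^2/d(x)^2)$. We integrate the real part of \eqref{eq:markov} along $z=x+iy$, $y>0$. As $\nu-\nu_t$ has total mass zero and no atom at $x$, we obtain
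\begin{equation}\label{eq:tail}
\big|(\nu-\nu_t)((x,\infty))\big|=\frac1\pi\Big|\int_0^\infty\operatorname{Re}\frac{v(x+iy)}{S(x+iy)^2}\,dy\Big|
\le\frac{\tau^\sharp(x)\,d(x)}{2S(x)^2}.
\end{equation}
Split $\tau$ into a part with compact support and a part of mass at most $\varepsilon$. The first contributes at most $2\kappa/|x|$ to $\tau^\sharp(x)$ for large $|x|$. By \eqref{eq:weak} the second contributes at most $1/R$ outside a set of measure $O(\varepsilon R)$. Since $\varepsilon$ is arbitrary, $\tau^\sharp(x)\le(2\kappa+1)/|x|$ for most $x$. By Lemma~\ref{lem:most} the expression \eqref{eq:tail} is $o(1/\cK(x))$ for most $x$.

Theorem~\ref{thm:S} now follows from Lemma~\ref{lem:key} and \eqref{eq:sym}, because the map $x\mapsto x^2$ preserves sets of density zero. In Theorem~\ref{thm:H} only the assertion about $\varphi$ remains. Inserting \eqref{eq:nev} in \eqref{eq:markov} and using $AD-BC=1$ we find
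$$
\frac1{\varphi-t}=\frac1v-\frac BS\quad(t\in\R),\qquad\varphi=\frac DS-\frac1v\quad(t=\infty).
$$
In the sectors $v(z)\sim-\kappa/z$, while $B/S$ and $D/S$ are $o(z)$ by \eqref{eq:BD} and Lemma~\ref{lem:most}. $\square$

\medskip
{\bf Proof of Corollary~\ref{cor}:}
As $S$ has minimal exponential type, it has $o(R)$ zeros in $[-R,R]$, so $d(x)\ge1$ for most $x$. Lemma~\ref{lem:most} then gives $S(x)^2\ge\cK(x)/|x|$, and hence
$$
|x|^{-2N-1}\cK(x)\lesssim\tL(x)\le\|G\|^2\cK(x)\quad\text{for most }x.
$$
This is the first assertion. The second follows from $\rho(x)\le m_{2k}x^{-2k}$ for all $k$. $\square$

\medskip
{\bf Proof of Theorem~\ref{thm:comb}:}
Put $q=e^{-s}$, $(a;q)_n=\prod_{j=0}^{n-1}(1-aq^j)$ and $W(x)=\exp(\log^2x/(2s))$. The formulas for the Stieltjes--Wigert polynomials in \cite{Chr}, \cite[Example 4.3]{BS} give, after a change of scale,
\begin{equation}\label{eq:SW}
\begin{gathered}
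P_{2n}(z)=(-1)^n\sqrt{\frac{q^n}{(q;q)_n}}\sum_{k=0}^n\frac{(q;q)_n\,(-1)^kq^{k^2-k/2}}{(q;q)_k(q;q)_{n-k}}z^{2k},\\
P_{2n+1}(z)=q^{1/4}zP_{2n}(q^{1/2}z),\\
\Phi(z)=\sum_{k=0}^\infty\frac{(-1)^kq^{k^2-k/2}}{(q;q)_k}z^k,\qquad\Psi(z)=\Phi(qz).
\end{gathered}
\end{equation}

\emph{Step 1: Asymptotics of $\Lambda$.}
Comparing the series with its largest term we get $\Phi(-x)\asymp x^{1/4}W(x)^{1/2}$ and $\Psi(-x)\asymp x^{-1/4}W(x)^{1/2}$ for $x\ge1$. For both choices of $E$ we therefore have
\begin{equation}\label{eq:Esize}
|E(z)|\le|E(-|z|)|\asymp|z|^{1/2}W(|z|),\quad|z|\ge1.
\end{equation}
The zeros of $P_n$ are real and symmetric. For $|z|=y\ge1$ the Christoffel--Darboux formula thus gives
$$
\cK(z)\le\cK(iy)=|B(iy)D(iy)|/y\asymp W(y^2).
$$
From \eqref{eq:square} we now obtain an estimate without exceptional set:
\begin{equation}\label{eq:global}
z^N\Lambda(z)=cE(z)+O\big(|z|^{1/4}W(|z|)\big),\quad|z|\ge1.
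\end{equation}

By Jacobi's triple product
$$
\vartheta(w):=\sum_{j\in\Z}(-1)^jq^{j^2-j}w^j=(q^2;q^2)_\infty(w;q^2)_\infty(q^2/w;q^2)_\infty.
$$
Its only zero in $q\le|w|\le1/q$ is a simple zero at $w=1$, and its winding number along $|w|=1/q$ is 1. Putting $k=n+j$ in the series for $\Phi$ and using $(q^{n+j+1};q)_\infty=1+O(q^{n+j})$, we find
$$
\Phi(q^{-2n-1/2}w)=\frac{(-w)^nq^{-n^2-n}}{(q;q)_\infty}\big(\vartheta(w)+O(q^n)\big).
$$
Here and below the estimates are locally uniform in $w\ne0$. For both choices of $E$ this yields
\begin{equation}\label{eq:Etheta}
E(\xi_nw)=\frac{q^{3/8}}{(q;q)_\infty^2}\,\xi_n^{1/2}W(\xi_n)\,w^{\ell_n-1/2}\big(\vartheta(w)^2+O(\xi_n^{-1/2})\big).
\end{equation}
Since $W(\xi_n|w|)\asymp W(\xi_n)|w|^{\ell_n}$, it follows from \eqref{eq:global} that
\begin{equation}\label{eq:Ltheta}
\Lambda(\xi_nw)=\Omega_nw^{k_n}\chi_n(w),\qquad\chi_n=\vartheta^2+O(\xi_n^{-1/4}),
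\end{equation}
where $k_n=\ell_n-1/2-N$ is an integer and $\Omega_n=c_1\xi_n^{1/2-N}W(\xi_n)$ with $c_1>0$. The estimate for $\chi_n$ can be differentiated, because $\chi_n$ is holomorphic.

\emph{Step 2: The shape of the peaks.}
The intervals $[q\xi_n,\xi_n/q]$ are adjacent. If $q\le w\le1/q$ and $|w-1|\ge\xi_n^{-1/10}$, then for large $n$ we have $\chi_n(w)\gtrsim\xi_n^{-1/5}$ and $w^{k_n}\ge1/\xi_n$. Hence $\Lambda(x)\ge x$ for all large $x$ outside the interiors of the $I_n$.

If $|w-1|\le\xi_n^{-1/10}$, then uniformly $w^{k_n}\to1$, $k_n^2\chi_n\to0$, $k_n\chi_n'\to0$ and $\chi_n''\to2\vartheta'(1)^2$. Therefore
$$
\Lambda''(x)\sim2\vartheta'(1)^2\,\Omega_n\xi_n^{-2}=:\delta_n^{-2}\quad\text{uniformly on }I_n,
$$
and $\delta_n$ has the stated form. As $\Lambda'(\xi_n)=O(n\Omega_n\xi_n^{-5/4})$, the derivative vanishes at a point $\zeta_n=\xi_n+O(n\xi_n^{3/4})$. Taylor's formula now gives \eqref{eq:comb} with $\int_{I_n}f\,dx$ in place of $a_n$.

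\emph{Step 3: The masses.}
Put $\alpha_n=W(\xi_n)\int_{I_n}f\,dx$ for $n\ge0$ and $\alpha_n=0$ for $n<0$. We must show that $\alpha_n\to1/Z$. Write $m_k=e^{sk^2/2}$ for all real $k$. If $n\to\infty$ and $k-\ell_n$ stays bounded, then
\begin{equation}\label{eq:share}
\frac1{m_k}\int_{I_n}x^kf\,dx=(1+o(1))\,\alpha_nq^{(\ell_n-k)^2/2}.
\end{equation}
For integers $k\ge1$ the function $x^kf/m_k$ is a probability density, so $(\alpha_n)$ is bounded. By Markov's inequality for $x$ and $1/x$, this density gives mass at most $2e^{s/2-R}$ to the set $|\log x-sk|>R$. By Step 2, for fixed $R$ and large $k$, the remaining mass outside the $I_n$ is at most $k!/m_k\to0$. Taking $k=2n$ we conclude that
$$
\sum_{j\in\Z}\alpha_{n+j}\,q^{\ell_j^2/2}\to1\quad\text{as }n\to\infty.
$$
By the triple product all zeros of $\sum_jq^{\ell_j^2/2}w^j$ have the form $-q^l$ with $l$ odd. Its reciprocal therefore has an absolutely convergent Laurent series on $|w|=1$, and the sum of the coefficients is $1/Z$. Convolution with these coefficients gives $\alpha_n\to1/Z$.

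\emph{Step 4: The possible types.}
Put $u=-\log g$ and $X_n=\xi_n/q$. For large $n$ the function $\Lambda-u$ is strictly convex on $I_n$ and negative at $\zeta_n$ by \eqref{eq:comb}. It is positive on $[q\xi_n,X_n]$ outside the interior of $I_n$. Thus $f-g$ changes sign exactly twice in $[q\xi_n,X_n]$, both times in $I_n$. Also $f>g$ near 0, and $f-g$ is analytic on $(0,\infty)$. For large $n$ the number of sign changes in $(0,X_n)$ is therefore an odd number of the form
$$
\ell_n+3/2+r,
$$
with an integer $r$ independent of $n$. So $r$ is odd if $\mu=\mu_F$ and even if $\mu=\mu_K$.

Let $\theta=z\,d/dz$. By \eqref{eq:Ltheta}
$$
(\theta^3\Lambda)(\xi_nw)=\Omega_nk_n^3w^{k_n}\big(\vartheta(w)^2+o(1)\big).
$$
The argument principle shows that $\theta^3\Lambda$ has $k_n+2=\ell_n+3/2-N$ zeros in $|z|<X_n$, and one of them is $z=0$. On the other hand $\theta^3u=0$, so by Rolle's theorem $\theta^3\Lambda$ has at least $\ell_n+3/2+r-3$ zeros in $(0,X_n)$. It follows that $r\le2-N$.

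Let $Y(z)=\prod(1-z/y)$, where $y$ runs through the sign changes, so that $Y(f-g)>0$ a.e. By \eqref{eq:Etheta} the function $E$ has $\ell_n+3/2$ zeros in $|z|<X_n$, and the last two lie in $I_n$. Apart from finitely many, the zeros of $Y$ and $E$ can thus be paired with ratios $1+O(\xi_n^{-1/10})$, and the numbers of unpaired zeros differ by $r$. Hence by \eqref{eq:Esize}
\begin{equation}\label{eq:Y}
|Y(z)|\le Y(-|z|)\asymp|z|^{r}|E(-|z|)|\asymp|z|^{r+1/2}W(|z|),\quad|z|\ge1.
\end{equation}
For an entire function $U$ we have the implication
\begin{equation}\label{eq:null}
|U(z)|\lesssim|z|^{-1/2}W(|z|)\ \text{ for }|z|\ge1\quad\Longrightarrow\quad\int_0^\infty U(f-g)\,dx=0.
\end{equation}
Indeed, by Cauchy's estimate on $|z|=e^{s(k+1/2)}$ the $k$'th Taylor coefficient of $U$ is $O(q^{k/2}/m_k)$, so we may integrate term by term. If $r\le-1$, then \eqref{eq:null} applies to $Y$, which is absurd. Thus $0\le r\le2-N$. For $\mu=\mu_F$ this forces $r=N=1$, and for $\mu=\mu_K$ it forces $r=0$ and $N\le2$. $\square$

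\medskip
{\bf Proof of Theorem~\ref{thm:phase}:}
(i) We use a classical observation. A non-zero analytic function $h$ on $(0,\infty)$ which is orthogonal to $1,x,\ldots,x^n$ has at least $n+1$ sign changes. If it has exactly $n+1$, then $\int x^{n+1}h\,dx$ has the sign of $h$ near infinity.

By \eqref{eq:kkt}, $n\in\cN$ if and only if the $n$'th moment of $f_n$ is $m_n$. The exponential density shows that $1\in\cN$. For $n\in\cN$ put
$$
e_n=m_{n+1}-\int_0^\infty x^{n+1}f_n\,dx.
$$
If $e_n=0$, then $n+1\in\cN$. If $e_n<0$, then $\Lambda_{n+1}\ne\Lambda_n$ by \eqref{eq:kkt}, so $\Lambda_{n+1}$ has degree $n+1$ and again $n+1\in\cN$.

If $e_n>0$, then $\Lambda_{n+1}=\Lambda_n$ and $n+1\notin\cN$. Moreover $\Lambda_{n+2}\ne\Lambda_{n+1}$, so $\Lambda_{n+2}$ has degree $n+2$ and $n+2\in\cN$. The function $h=f_{n+2}-f_n$ is negative near infinity and $\int x^{n+1}h\,dx=e_n>0$, so it has at least $n+2$ sign changes. Hence $\Lambda_{n+2}-\Lambda_n$ has $n+2$ positive zeros and a positive leading coefficient, so that
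\begin{equation}\label{eq:alt}
\text{the coefficient of $x^k$ in $\Lambda_{n+2}-\Lambda_n$ has sign }(-1)^{n+k},\quad k\le n+2.
\end{equation}

Let $n\in\cN$ be even. The function $g-f_n$ is negative near 0 and positive near infinity, so it has an odd number of sign changes. By Rolle's theorem there are at most $n+2$, since $\theta^3\Lambda_n$ has at most $n-1$ positive zeros. There are therefore exactly $n+1$, and $e_n>0$. This shows that $\cN$ has one of the two stated forms.

Write $\Lambda(z)=\sum\lambda_kz^k$ and sum \eqref{eq:alt}, using $\Lambda_n\to\Lambda$. If $\cN$ consists of the odd numbers, then $(-1)^k\lambda_k<0$ for all $k\ge1$, and $\Lambda(-x)\to-\infty$ as $x\to\infty$. Otherwise $(-1)^k\lambda_k>0$ for all large $k$, and $\Lambda(-x)\to\infty$. By \eqref{eq:asy} the limit is $\infty$ for type $\mathrm K_1$ and $-\infty$ for types $\mathrm F_1$ and $\mathrm K_2$. This proves (i), and also that
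\begin{equation}\label{eq:K1}
\text{the type is }\mathrm K_1\iff(-1)^k\lambda_k>0\text{ for some }k\ge1.
\end{equation}

(ii) For $s\le\log2$ we have $e_1=m_2-2m_1^2\le0$. Then $2\in\cN$, and the type is $\mathrm K_1$.

We next show that
\begin{equation}\label{eq:F1}
\text{the type is }\mathrm F_1\iff\int_0^\infty x^{2n+1/2}f\,dx>m_{2n+1/2}\text{ for some }n\ge0.
\end{equation}
For type $\mathrm F_1$ the lower limit of the quotient of the two sides is at least $Z^{-1}\sum_jq^{2j^2}$ by \eqref{eq:share}. This exceeds 1, because by Poisson summation $\sum_jq^{(2j+y)^2/2}$ is larger for $y=0$ than for $y=1/2$. For the other types $r=0$ in \eqref{eq:Y}, so \eqref{eq:null} applies to $R_{-a}Y$ for $a>0$. It gives
$$
Y(-a)\int_0^\infty\frac{f-g}{x+a}\,dx=\int_0^\infty\frac{Y(f-g)}{x+a}\,dx>0.
$$
As $(x^{2n+1}+a^{2n+1})/(x+a)$ is a polynomial, $\int x^{2n+1}(x+a)^{-1}(f-g)\,dx<0$. Integration with respect to $a^{-1/2}da$ yields $\int x^{2n+1/2}(f-g)\,dx<0$, and \eqref{eq:F1} follows.

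Let $s\ge4$ and suppose that the type is not $\mathrm F_1$. Then $\int\sqrt x\,f\,dx\le e^{s/8}$ by \eqref{eq:F1}. Gibbs' inequality for the density $(\beta^2/2)\exp(-\beta\sqrt x)$ with $\beta=2e^{-s/8}$ gives
\begin{equation}\label{eq:upper}
H[f]\le2-\log2+s/4<s/4+1.31.
\end{equation}
Put $s'=s-1$. Let $U_1$ be a log-normal random variable with parameter 1. Let $U_2$ be independent of $U_1$ and take the values $\exp(s'(2j+1/2))$, $j\in\Z$, with probabilities proportional to $\exp(-s'(2j+1/2)^2/2)$. This is a variant of the discrete solutions of Chihara and Leipnik, cf.\ \cite{Chr}. Completing the square and using $2\Z-1/2=-(2\Z+1/2)$ we get $\mathbb E\,U_2^k=\exp(s'k^2/2)$. The density $h$ of $U_1U_2$ is therefore a solution. By concavity of the entropy, and since $s'\ge3$,
\begin{align*}
H[h]&\ge\frac{1+\log(2\pi)}2+\mathbb E\log U_2\\
&\ge1.41+\frac{s'}2-2s'\sum_{j=1}^\infty je^{-s'(2j^2-j)}\ge1.41+\frac{s'}2-0.3>\frac s2+0.6.
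\end{align*}
This contradicts \eqref{eq:upper}, so the type is $\mathrm F_1$ for $s\ge4$.

Finally, $\Lambda$ depends continuously on $s$ for locally uniform convergence. To see this, note that \eqref{eq:SW} gives
$$
|P_n(z)|\le(q;q)_\infty^{-1/2}q^{n/4}(1+|z|)\Phi(-|z|^2).
$$
Thus $(P_n(z))_{n\ge0}\in\ell^2$ is continuous in $s$, and \eqref{eq:riesz} holds locally uniformly in $s$. The bounds for $M$ and $\|G\|$ in Lemma~\ref{lem:form} are then locally uniform as well. If $s_j\to s$, we may pass to a subsequence along which the numbers $M$ converge and the coefficient sequences of the functions $G$ converge weakly in $\ell^2$. The functions $\Lambda$ then converge locally uniformly to a function of the form \eqref{eq:form} for the parameter $s$. The limit density has the moments $\exp(sk^2/2)$, because the higher moments control the tails. By Lemma~\ref{lem:form} it is $f_{hmax}$, which proves the continuity.

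It follows that \eqref{eq:K1} is an open condition on $s$, and by Fatou's lemma so is \eqref{eq:F1}. These two disjoint open sets contain $(0,\log2]$ and $[4,\infty)$, so they cannot cover $(0,\infty)$. By Theorem~\ref{thm:comb} the remaining parameters are of type $\mathrm K_2$. $\square$

\end{document}
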